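# Image Signature: An Elementary Proof of Background Suppression for Generic Foregrounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The image signature is the sign of the Discrete Cosine Transform (DCT) of an image. The main theorem of Hou, Harel, and Koch [1] concerns an $N$-pixel image whose background has fewer than $N/6$ nonzero DCT coefficients, with unbiased signs. It states that the reconstructions from the signatures of the image and of its sparse foreground have expected correlation at least $1/2$. We replace the Uniform Uncertainty Principle in its proof by the fact that two consecutive entries of a DCT column cannot both vanish. For the one-dimensional DCT, this gives the bound $2/3$ whenever the foreground is generic, meaning that its nonzero amplitudes have a joint density. Some condition beyond sparsity is necessary, as a two-pixel example shows. Our argument also covers every fixed foreground for which the bound $1/2$ holds against all such backgrounds.

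**Index Terms**—Image signature, saliency, sign function, sparse signal analysis, uncertainty principle.

## 1 Introduction

A small object on a regular background can often be located by keeping only the signs of the image's DCT coefficients and transforming back. Hou, Harel, and Koch [1] introduced this method and explained it by a background suppression theorem, their Proposition 1: the reconstruction stays correlated with the one obtained from the foreground alone. Their proof needs the foreground to have many nonzero DCT coefficients. For this it invokes the Uniform Uncertainty Principle (UUP) of Candès and Tao [2], the Fourier sampling estimate of Rudelson and Vershynin [3], and a reduction of the DCT to the Fourier transform.

In Section 2.2, we prove the theorem from the Cauchy-Schwarz inequality and the subtraction formula for the cosine. The statement in [1] does not specify the distribution of the foreground. We treat generic foregrounds, a class that contains all the Gaussian foregrounds considered there, with no limit on the size of the support. We also treat every distribution for which the key estimate of [1], that at least $2N/3$ foreground coefficients are nonzero, holds with probability at least $7/8$.

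In Section 2.3, we show that the theorem is false if read as a claim about every fixed sparse foreground, and that our proof reaches exactly the fixed foregrounds for which it is true. Section 3, which the proof does not need, gives applications to other foreground models.

### 1.1 Related Work

The signature descends from the study of Fourier phase by Oppenheim and Lim [4] and the spectral residual of Hou and Zhang [5]. Later analyses rely on [1]: Tello Ayala et al. [6] quote its theorem, and Liu et al. [7] reuse its $2N/3$ estimate. We know of no other proof of the theorem.

We keep two ideas from [1]: computing the correlation in the DCT domain, and observing that the background can change signs only on its own spectral support. The use of generic amplitudes to exclude cancellation is standard in work on uncertainty principles; see Candès and Romberg [8] and Tropp [9], whose term "generic" we adopt. Our counterexample is a small Dirac comb, the classical extremal signal of Donoho and Stark [10]. The second proposition of [1], a separate statement about the foreground alone, is neither used nor reproved here.

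## 2 Image Signature

### 2.1 Preliminaries

An image is the sum of a nonzero foreground and a background, either of which may be random:

$$\mathbf{x}=\mathbf{f}+\mathbf{b}\in\mathbb{R}^N. \tag{1}$$

We take $N>6$, since otherwise the theorem allows only $\mathbf{b}=0$. Except in Section 3.1, the DCT is the orthonormal transform

$$\hat x_k=c_k\sum_{n=0}^{N-1}x_n\cos k\theta_n,\qquad \theta_n=\frac{(2n+1)\pi}{2N}\in(0,\pi), \tag{2}$$

where $0\le k<N$, $c_0=\sqrt{1/N}$, and $c_k=\sqrt{2/N}$ for $k\geq1$. Table 1 collects the notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $\hat{\mathbf{x}}$ | The DCT of $\mathbf{x}$. |
| $\mathrm{sign}(\hat{\mathbf{x}})$ | The signature of $\mathbf{x}$, with $\mathrm{sign}(0)=0$. |
| $\bar{\mathbf{x}}$ | The inverse DCT of the signature. |
| $T_{\mathbf{x}}$, $\Omega_{\mathbf{x}}$ | The supports of $\mathbf{x}$ and $\hat{\mathbf{x}}$. |
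| $m$ | The largest integer less than $N/6$. |

The quantity to be bounded is the correlation

$$\rho=\frac{\langle\bar{\mathbf{f}},\bar{\mathbf{x}}\rangle}{\|\bar{\mathbf{f}}\|\,\|\bar{\mathbf{x}}\|}, \tag{3}$$

with $\rho=0$ if $\mathbf{x}=0$. By orthonormality, inner products of reconstructions equal those of the corresponding signatures.

In [1], the background signs are assumed to be unbiased:

$$\mathbb{P}\big(\mathrm{sign}(\hat f_k)=\mathrm{sign}(\hat b_k)\mid k\in\Omega_{\mathbf{b}}\big)=\tfrac12. \tag{4}$$

Each product $\mathrm{sign}(\hat f_k)\,\mathrm{sign}(\hat b_k)$ then has nonnegative mean, so

$$E\langle\bar{\mathbf{f}},\bar{\mathbf{b}}\rangle\ge0. \tag{5}$$

We assume only (5). It also holds whenever $\mathbf{b}$ is independent of $\mathbf{f}$ and has the same distribution as $-\mathbf{b}$.

We call $\mathbf{f}$ *generic* if, conditionally on $T_{\mathbf{f}}$, its nonzero values have a joint density. The support may be fixed or random. Independent Gaussian, uniform, or Pareto amplitudes are examples.

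### 2.2 Image Signature: Background Suppression

**Proposition 1 (Background suppression).** *Suppose that $|\Omega_{\mathbf{b}}|<N/6$ and that (5) holds. Then*

$$E\left(\frac{\langle\bar{\mathbf{f}},\bar{\mathbf{x}}\rangle}{\|\bar{\mathbf{f}}\|\,\|\bar{\mathbf{x}}\|}\right)\ge\frac12 \tag{6}$$

*under any one of the following conditions:*

- *(a) $\mathbf{f}$ is generic, in which case the expectation exceeds $2/3$;*
- *(b) $|\Omega_{\mathbf{f}}|\ge2m$ almost surely, for which $|\Omega_{\mathbf{f}}|\ge N/3$ suffices;*
- *(c) $|\Omega_{\mathbf{f}}|\ge2N/3$ with probability at least $7/8$.*

**Proof.** Let $\mathbf{u}$ and $\mathbf{v}$ be the signatures of $\mathbf{f}$ and $\mathbf{x}$, and put

$$p=|\Omega_{\mathbf{f}}|,\qquad d=|\{k:\hat f_k\hat b_k<0\}|,\qquad z=|\Omega_{\mathbf{b}}\setminus\Omega_{\mathbf{f}}|.$$

At the $p-d$ indices of $\Omega_{\mathbf{f}}$ where the background does not oppose the foreground, $u_kv_k=1$. By the Cauchy-Schwarz inequality,

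$$(1+\rho)\|\mathbf{u}\|\|\mathbf{v}\|\ \ge\ \sum_k\big(|u_kv_k|+u_kv_k\big)\ \ge\ 2(p-d).$$

Also $\|\mathbf{u}\|\|\mathbf{v}\|\le\sqrt{p(p+z)}\le p+z/2$. Hence

$$1-\rho\ \le\ 2-\frac{2(p-d)}{p+z/2}\ =\ \frac{2d+z}{p+z/2}\ \le\ \frac{2d+z}{p}. \tag{7}$$

The numerator is

$$2d+z=\sum_{k\in\Omega_{\mathbf{b}}}\big(1-u_k\,\mathrm{sign}(\hat b_k)\big)=|\Omega_{\mathbf{b}}|-\langle\bar{\mathbf{f}},\bar{\mathbf{b}}\rangle,$$

whose mean is at most $E|\Omega_{\mathbf{b}}|$ by (5). For any $a>0$, use (7) when $p\ge a$, and $1-\rho\le2$ otherwise, to get

$$E(\rho)\ \ge\ 1-\frac{E|\Omega_{\mathbf{b}}|}{a}-2\,\mathbb{P}(p<a). \tag{8}$$

Since $|\Omega_{\mathbf{b}}|\le m<N/6$, the choices $a=2m$ and $a=2N/3$ prove (b) and (c).

For (a), condition on $T_{\mathbf{f}}$ and pick one pixel $n\in T_{\mathbf{f}}$. If $\cos k\theta_n=0$, then $k\ge1$ and

$$\cos\big((k-1)\theta_n\big)=\pm\sin\theta_n\ne0. \tag{9}$$

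Every zero is thus preceded by a nonzero, so $\cos k\theta_n\neq0$ for at least $N/2$ indices $k$. For each of these, $\hat f_k$ is a nonzero linear form in amplitudes that have a joint density, so it vanishes with probability zero. Therefore $p\ge N/2$ almost surely, and (8) with $a=N/2$ gives $E(\rho)>2/3$. □

Inequality (7) is deterministic. Since $2d+z\le2|\Omega_{\mathbf{b}}|$, it shows that if $|\Omega_{\mathbf{f}}|\ge2N/3$, then $\rho>1/2$ for *every* background with $|\Omega_{\mathbf{b}}|<N/6$, with no assumption on signs. Note also that (7), (8), and cases (b) and (c) hold for any orthonormal transform.

### 2.3 Sparsity Alone Does Not Guarantee the Bound

We now show that case (b) is the strongest possible statement for a fixed foreground.

**Proposition 2.** *Fix $\mathbf{f}\ne0$. The bound (6) holds for all random backgrounds satisfying (4) and $|\Omega_{\mathbf{b}}|<N/6$ if and only if $|\Omega_{\mathbf{f}}|\ge2m$.*

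**Proof.** Sufficiency is Proposition 1(b). Suppose that $p=|\Omega_{\mathbf{f}}|<2m$, and let $j=\min(m,p)$, so that $j>p/2$. On $j$ chosen indices of $\Omega_{\mathbf{f}}$, set $\hat b_k=\pm2\hat f_k$ with independent fair signs. Set $\hat b_k=0$ elsewhere. This background satisfies (4) and is independent of $\mathbf{f}$.

At each chosen index, $\hat x_k$ is $3\hat f_k$ or $-\hat f_k$ with equal probability. Thus $\Omega_{\mathbf{x}}=\Omega_{\mathbf{f}}$, and

$$E(\rho)=1-\frac jp<\frac12. \tag{10}$$

□

For an explicit example, let $N\equiv2\pmod4$. Let $\mathbf{f}$ equal $1$ at the pixels $(N-2)/4$ and $(3N-2)/4$, and $0$ elsewhere. The angles of these pixels are $\pi/4$ and $3\pi/4$, so

$$\hat f_k=2c_k\cos\frac{k\pi}{2}\cos\frac{k\pi}{4}.$$

This is nonzero exactly when $4$ divides $k$. Hence $p=(N+2)/4$, and (10) gives $E(\rho)=1-4m/(N+2)$, which tends to $1/3$.

Both (6) and the estimate $|\Omega_{\mathbf{f}}|\ge2N/3$ can therefore fail for a two-pixel foreground in arbitrarily large images. This does not contradict the UUP. That principle concerns a randomly sampled set of frequencies, whereas [1] applies it to $\Omega_{\mathbf{f}}$, a set determined by the signal.

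## 3 The Examples

Throughout this section, we assume (5) and $|\Omega_{\mathbf{b}}|<N/6$.

### 3.1 Image Signature on Two-Dimensional Images

Consider the separable DCT of an $N_1\times N_2$ image, with $N=N_1N_2$. Then (6) holds for every generic foreground whose support almost surely contains a pixel other than the exact center of the image.

To see this, we extend (9) by one step. If $\theta\in(0,\pi)$, $\theta\ne\pi/2$, and $\cos k\theta=0$, then $k\ge2$ and

$$\cos\big((k-j)\theta\big)=\pm\sin j\theta\ne0\qquad(j=1,2).$$

At least two thirds of such a one-dimensional DCT column is therefore nonzero. A two-dimensional column is the tensor product of two one-dimensional columns, and only the center pixel has both angles equal to $\pi/2$. Every other pixel thus has at least $\frac23\cdot\frac12N=N/3$ nonzero entries in its column. As before, genericity gives $|\Omega_{\mathbf{f}}|\ge N/3$ almost surely, and case (b) applies.

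A center pixel exists only when $N_1$ and $N_2$ are both odd, and the exception is then necessary. That pixel alone has $|\Omega_{\mathbf{f}}|=(N_1+1)(N_2+1)/4$. This is less than $2m$ when both sides are large, and the proof of Proposition 2 applies unchanged.

For the $64\times64$ synthetic images of [1], no DCT matrix entry vanishes. A zero would require $k(2n+1)\equiv64\pmod{128}$, which is impossible for $0\le k<64$. With a generic foreground and $|\Omega_{\mathbf{b}}|=500$, (8) gives $E(\rho)\ge1-500/4096>0.87$.

### 3.2 Arbitrary Amplitudes at Random Positions

Return to the transform (2), and place $s$ prescribed nonzero values at distinct, uniformly random pixels, where $1\le s\le N/2$. Then (6) holds for all sufficiently large $N$.

Condition on all positions but the last, $n$, which is then uniform on more than $N/2$ pixels. For $k\ge1$, the equation $\hat f_k=0$ prescribes $\cos k\theta_n$, and so determines $k\theta_n$ modulo $2\pi$ up to sign. Two solutions $n,n'$ with the same sign satisfy $2N\mid k(n-n')$. There are thus at most $2\gcd(k,2N)$ solutions, and

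$$E\big(N-|\Omega_{\mathbf{f}}|\big)\le1+\frac4N\sum_{k=1}^{N-1}\gcd(k,2N)\le1+\frac4N\sum_{q\mid2N}q\cdot\frac Nq\le1+8\sqrt{2N}.$$

By Markov's inequality, $\mathbb{P}(|\Omega_{\mathbf{f}}|<2N/3)=O(N^{-1/2})$, so case (c) applies for large $N$.

### 3.3 Arbitrary Amplitudes in a Short Interval

For the transform (2), the bound (6) also holds for every fixed nonzero foreground supported within an interval of at most $N/3$ pixels.

Let $n_0$ and $n_1$ be its first and last nonzero pixels, and put $t_k=k\pi/(2N)$. The odd Chebyshev polynomials give $\cos((2n+1)t)=\cos t\cdot P_n(\cos^2t)$, with $P_n$ of degree $n$. Hence

$$\hat f_k=c_k\cos t_k\cdot P(\cos^2t_k)$$

for a nonzero polynomial $P$ of degree $n_1$. The numbers $\cos t_k$ are positive and distinct, so $\hat{\mathbf{f}}$ has at most $n_1$ zeros.

Reversing the pixels multiplies $\hat f_k$ by $(-1)^k$, so $\hat{\mathbf{f}}$ also has at most $N-1-n_0$ zeros. The average of these two bounds is less than $2N/3$. Thus $|\Omega_{\mathbf{f}}|>N/3$, and case (b) applies.

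## 4 Conclusion

For generic one-dimensional foregrounds, and backgrounds with unbiased signs on fewer than $N/6$ frequencies, background suppression follows from one inequality between sign vectors and a count of the zeros in one DCT column. The proof needs no uncertainty principle and no bound on the size of the foreground, and it raises the expected correlation from $1/2$ to $2/3$. For fixed foregrounds, the same inequality gives the exact range in which the bound $1/2$ holds against all such backgrounds.
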